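# The Price of Drifting Client Availability in Federated Learning: Minimax Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a client is available changes over time, yet existing guarantees for federated learning treat a slow drift and an arbitrary trajectory alike. We determine how the round complexity of non-convex federated learning depends on the speed of the drift. Each of $m$ clients is available with an unknown probability at least $\delta$, whose logarithm changes by at most $1/P$ per round. For $P\ge1/\delta$, up to logarithmic factors in the rate and in $P$, finding an $\epsilon$-stationary point takes

$$
\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{s\delta m\epsilon^2}+\frac{\Psi}{\delta}\Big)+\frac1\delta
\quad\text{rounds},\qquad
\Psi=\sup_{k\ge1}\Big(m^{k+1}(\delta P)^{k(k-1)}\Big)^{-\frac1{3k+1}} .
$$

Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $s$ the number of local queries. The factor $\Psi$ lies between $m^{-1/2}$ and $m^{-1/3}$, whereas earlier guarantees for non-stationary availability have $1$ in its place. The exponent of $m$ has infinitely many linear pieces, and it jumps to zero when the drift becomes faster than the return time $1/\delta$ of a client. The lower bound holds for all randomized algorithms. The upper bound is attained by an algorithm in which clients store no vectors and the server only needs the sum of their uploads.

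## 1 Introduction

In cross-device federated learning [18], the server works with whichever clients happen to be available. Clients that appear more often pull the model toward their own data. If the availability probabilities are fixed, they can be learned and divided out. If they move, every estimate of them is out of date.

Xiang, Ioannidis, Yeh, Joe-Wong and Su [1] formalize this difficulty with unknown probabilities $p_i^t\ge\delta$. They show experimentally that FedAvg degrades as the dynamics become less stationary. Their algorithm FedAWE *echoes* each update, multiplying it by the time since the client was last active. Its guarantee, however, does not depend on how fast the probabilities move. Like later guarantees for this model [5], it requires at least order $L\Delta/(\delta\epsilon^2)$ rounds however large the population is. This amounts to one pass over the population per gradient step. With known probabilities and exact gradients, variance reduction takes up to $\sqrt m$ steps per pass [8, 10].

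We ask how much of this speedup survives a given amount of drift. The answer depends on $Q=\delta P$, the number of times a rarely available client appears before its probability can change by a constant factor. Table 1 shows the result for $Q=m^c$.

**Table 1.** The factor $\Psi$, which is the number of population passes per gradient step.

| Drift, $Q=m^c$ | $\Psi$ |
|---|---|
| $c\ge1/4$, including stationary availability | $m^{-1/2}$ |
| $1/11\le c\le1/4$ | $m^{-3/7}Q^{-2/7}$ |
| $1/21\le c\le1/11$ | $m^{-2/5}Q^{-3/5}$ |
| $c\downarrow0$, through infinitely many further pieces | $m^{-1/3}$ |
| $c<0$ | $m^{-o(1)}$ |

A polylogarithmic $Q$ already allows a speedup of $m^{1/3}$. This is possible even though each probability moves too fast to be estimated from more than polylogarithmically many appearances.

**Contributions.**

- In Section 4, we show that drift biases echoing, and that repeated appearances of the same client can cancel this bias to any order.
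- In Section 5, we build the algorithm FedREC on this observation. Each client scales its upload by a number computed from its own attendance record.
- In Section 6, we prove its convergence rate (Theorem 1) and a lower bound for all algorithms (Theorem 2). Together they give the phase diagram (Corollary 1).

## 2 Related Work

**Unknown client availability.** FedAU [3] estimates fixed probabilities from the gaps between participations. FedAWE [1] allows arbitrary $p_i^t\ge\delta$ under bounded gradient dissimilarity, and its extension [2] allows occasional zeros. Other methods assume balanced periodic participation [6] or Markovian participation [7]. MIFA [4] and FedSUM [5] keep one gradient per client. FedSUM needs no dissimilarity bound, and in our model its guarantee corresponds to $\Psi=1$. To our knowledge, no earlier work determines the dependence on the speed of the drift.

**Variance reduction and lower bounds.** Under known uniform sampling, SPIDER [8], nested variance reduction [9] and PAGE [10] achieve $\Psi=m^{-1/2}$ up to logarithms. Our outer loop uses the normalized steps of [8] and the nested reference points of [9]. Our hard objective belongs to the family of chain constructions [11, 12]. It spreads a weak signal over many individually smooth components, as Peng, Tang and Jia [13] do for finite sums. Tyurin [14] gives tight bounds for arbitrary computation schedules when only the average objective is smooth. In none of these lower bounds does the difficulty come from unknown sampling probabilities.

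**Estimation with unknown sampling rates.** Correcting unequal capture probabilities through recaptures is classical in ecology [15]. Our weight is a truncated higher-order bias expansion, in the spirit of Robins et al. [16]. Our lower bound uses moment matching, as in the estimation of unseen species [17]. The new ingredients are causal weights built from echoes at many time scales, their use along an adaptive trajectory, and a drift that hides successive stages of a chain.

## 3 Problem Formulation

A server and $m\ge2$ clients seek a stationary point of

$$
F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad x\in\mathbb R^d .
$$

In round $t$, the server observes the active set $\mathcal A^t$ and sends messages to its members. Each member makes up to $s\ge2$ sequential stochastic gradient queries to its own objective and replies. Algorithms may be randomized. We place no limit on their memory, computation or message size.

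**Assumption 1.** The events $\{i\in\mathcal A^t\}$ are independent across clients and rounds. For some $\delta\in(0,1]$ and $P\in(0,\infty]$, their unknown probabilities satisfy

$$
p_i^t\ge\delta,\qquad |\ln p_i^{t+1}-\ln p_i^t|\le1/P .
$$

The case $P=\infty$ is the stationary model of [3]. For $P\le1/\ln(1/\delta)$, the second condition is vacuous and we recover the model of [1]. The trajectories of different clients need not be related.

## 4 Drift Biases Echoing, and Recapture Cancels the Bias

This section is motivation, and the proofs do not rely on it.

**Example 1 (Echoing).** Consider one client with an infinite past, and let $E$ be the time since it was last active before round $t$. Its echoed weight $Z=\mathbb 1\{i\in\mathcal A^t\}E$ satisfies

$$
1-\mathbb EZ=\sum_{g\ge1}\big(p_i^{t-g}-p_i^t\big)\prod_{0<g'<g}\big(1-p_i^{t-g'}\big).
$$

This vanishes for a constant trajectory. Under a steady drift it has order $1/Q$, and averaging over more clients does not reduce it.

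**Example 2 (Recapture).** Let $Z_1,Z_2$ be independent echoed weights of the same client, with means $1-b_1$ and $1-b_2$. Then $Z_1+Z_2(1-Z_1)$ has mean $1-b_1b_2$. It is zero whenever the client misses both opportunities, so it is a usable weight.

Repeating this correction lowers the bias and raises the variance. In a window of $u/\delta$ rounds, the correction of order $k$ has mean about $(u/Q)^k$. Averaged over clients, it has standard deviation about $(mu^{k+1})^{-1/2}$. When these two quantities are equal, the error is the same whether the correction is used or not. Multiplying that error by $u$ gives the $k$th term of $\Psi$.

## 5 **Fed**erated **R**ecapture-**E**cho **C**orrection (FedREC)

Let $L,\Delta,\sigma$ be the constants of Section 6.1, and assume $L\Delta\ge2\epsilon^2$. Put

$$
N=\frac{L\Delta}{\epsilon^2},\qquad v=\frac{\sigma^2}{sm\epsilon^2},\qquad 
\ell=\Big\lceil\ln\frac{msN(1+v)}{\delta}\Big\rceil,\qquad \Lambda=\ell^{C},
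$$

where $C$ is a sufficiently large absolute constant. Define

$$
\Psi(Q)=\sup_{k\ge1}\big(m^{k+1}Q^{k(k-1)}\big)^{-1/(3k+1)}\ \text{ for }Q\ge1,\qquad \Psi(Q)=1\ \text{ for }Q<1. \tag{1}
$$

The function $\Psi$ is non-increasing, and it equals $m^{-1/2}$ for $Q\ge m^{1/4}$.

**Parameters.** Let $H$ be the largest power of two not exceeding $1/\delta$, and let $J=1+\log_2H$. For a large absolute constant $C_1$, fixed before $C$, set

$$
K=\ell,\quad G=\lceil C_1\ell/\delta\rceil,\quad b=\lceil C_1\ell J\rceil,\quad B=1+bK,\quad 
\eta=\frac{\epsilon}{C_1J^3L},\quad S=\Big\lceil\frac{32\Delta}{\eta\epsilon}\Big\rceil,
$$

$$
\mu=\frac{20HB}{P}+e^{-\delta G/2},\qquad \bar Q=\frac1{2J\mu\,(40J)^2}.
$$

Let $\psi$ be the smallest power of two, with negative exponents allowed, that is at least $\max\{1/H,\Psi(\bar Q),C_1J^2v\}$.

**Pilot and thinning.** The algorithm runs in epochs. Each epoch starts with a *pilot* of $G$ rounds, in which client $i$ measures its attendance frequency $\hat p_i$. For the rest of the epoch, it keeps each active round independently with probability $\min\{1,\delta/\hat p_i\}$. We call it *present* in the rounds that it keeps.

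**Attendance records that are used once.** After the pilot, rounds are grouped into *ticks* of $B$ rounds. The first round of a tick is a *query round*. Each other position in a tick defines a *lane*, in which clients only record whether they are present. The lanes are divided into $b$ *bundles* of $K$ lanes. Every client begins the epoch with the first bundle.

**Probes.** A *probe* of length $n$ estimates $\nabla F(x)-\nabla F(x')$. Here $n$ is a power of two with $\psi H\le n<H$. The probe has $K$ consecutive segments of $n$ ticks each. Let segment $a$ end at tick $t_a$. Using its current bundle, a client defines the following numbers.

- $Y_a(n)$ is the fraction of the query rounds of segment $a$ in which it is present.
- For $h=2n,4n,\dots,H$, $Y_a(h)$ is the fraction of the ticks in $(t_a-h,t_a]$ in which it is present in lane $a$.
- The echo $E_a$ is the least $g\ge1$ such that it is present in lane $a$ at tick $t_a-H+1-g$, capped at $G$.

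It then forms

$$
D_a(h)=\big(Y_a(2h)-Y_a(h)\big)E_a\quad(n\le h<H),\qquad D_a(H)=1-Y_a(H)E_a .
$$

For a tuple $\mathbf h=(h_1,\dots,h_k)$ of powers of two in $[n,H]$, let $V(\mathbf h)=\frac nH\prod_{a\le k}\frac{h_a}H$. For $0\le k<K$, the client's weight in segment $k+1$ is

$$
w_k=\frac{E_{k+1}}n\sum_{\mathbf h:\;V(\mathbf h)\ge\psi(2J\mu)^{-k}}\ \prod_{a=1}^kD_a(h_a). \tag{2}
$$

Thus $w_0=E_1/n$ is a plain echo, and each $w_k$ is known before its segment starts.

Whenever the client is present in a query round of segment $k+1$, it estimates $\nabla F_i(x)-\nabla F_i(x')$ from $\lfloor s/2\rfloor$ fresh samples at each point. It uploads $w_k$ times this estimate. The probe returns the sum of all uploads divided by $m$.

After the probe, every client that was present in one of its query rounds moves to its next bundle. A client with no bundle left stays silent. This rule is needed because the iterates depend on earlier weights, so a reused record could be correlated with the gradient that it multiplies.

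> **Algorithm 1: FedREC.** Start from $0$. Repeat the following epoch until $S$ steps have been taken, writing $x_0$ for the current point.
>
> 1. Run the pilot. In its first active round, each client uploads the mean of $s$ stochastic gradients at $x_0$. Let $g_0$ be the sum of these uploads divided by $m$.
> 2. Wait $H+G$ ticks so that the lanes fill.
> 3. For $j=0,\dots,1/\psi-1$:
>    - If $j\ge1$, let $\pi(j)$ be the largest power of two dividing $j$. Set $g_j$ to $g_{j-\pi(j)}$ plus the result of a probe of length $\pi(j)\psi H$ at $(x_j,x_{j-\pi(j)})$.
>    - Set $x_{j+1}=x_j-\eta g_j/\|g_j\|$, with $0/0=0$.
>
> Output the starting point of a uniformly random step.

If $Q<\Lambda$ or $\psi>1$, FedREC takes its $S$ steps with a *fallback* estimator instead. Each client uploads an $s$-sample gradient in each of its first $1+\lceil C_1v\rceil$ active rounds. The server averages these uploads after $O((v+\ell)/\delta)$ rounds.

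The server stores $O(J)$ vectors. A client stores only scalars and its attendance record for the current epoch.

## 6 Convergence Analysis

All proofs are in the appendices. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 6.1 Assumptions

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 3.** Each query uses a fresh sample, independent of the availability process. It returns an unbiased gradient with variance at most $\sigma^2$.

We assume no bound on gradient dissimilarity. Let $T^\star$ be the least number of rounds in which some algorithm outputs $\hat x$ with $\mathbb P(\|\nabla F(\hat x)\|\le\epsilon)\ge3/4$ on every instance satisfying Assumptions 1–3, in every dimension.

### 6.2 Accuracy of a probe

Call a probe *regular* if, when it starts, every client has a bundle left and all presence probabilities of the epoch lie in $[\delta/2,2\delta]$. Let $\mathcal H$ be generated by the earlier epochs, the pilot, the query rounds and gradient samples of earlier probes, and all bundles that clients have already left. In this subsection, expectations and the norm $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ are conditional on $\mathcal H$.

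**Lemma 1 (Fresh records).** The points $x,x'$ and the regularity of the probe are determined by $\mathcal H$. Given $\mathcal H$, the presence indicators in the clients' current bundles and in the probe's query rounds are mutually independent, with the probabilities set by the thinning.

**Lemma 2 (Echo statistics).** In a regular probe, for all $a$ and $h$,

$$
\mathbb E[Y_a(h)E_a]\le4,\quad \|Y_a(h)E_a\|_2\le10\sqrt{H/h},\quad
\|D_a(h)\|_2\le20\sqrt{H/h},\quad |\mathbb ED_a(h)|\le\mu h/H .
$$

**Proposition 1 (Probe error).** If $\bar Q\ge1$, the result $\hat g$ of a regular probe of length $n=uH$ satisfies

$$
\big\|\hat g-\nabla F(x)+\nabla F(x')\big\|_2\lesssim J^2\,\frac\psi u\,L\|x-x'\|+\epsilon\sqrt{v/\psi}.
$$

### 6.3 Main results

Write

$$
\mathcal R(Q)=N\Big(1+\frac{v+\Psi(Q)}\delta\Big)+\frac1\delta .
$$

**Theorem 1 (Upper bound).** Under Assumptions 1–3, FedREC outputs an $\epsilon$-stationary point with probability at least $3/4$ within $\Lambda\,\mathcal R(Q/\Lambda)$ rounds. With a larger constant $C$, the same bound is attainable without knowing $P$.

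The lower bound rests on a drift that conceals a gradient signal of relative size $\beta$ for $W$ rounds, and does so again at every stage of the optimization.

**Proposition 2 (Drift hides gradients).** Let $m,N\ge\Lambda$, and let $r=\lceil C_2\ell\rceil$ for a large absolute constant $C_2$, fixed before $C$. Suppose that $\beta>0$ and integers $k\ge0$ and $W\ge1$ satisfy

$$
\beta\le\Big(\frac{\min\{1,W/P\}}{11}\Big)^k,\qquad 16r^2\le m\beta^2\le(3000\,\delta W)^{-(k+1)}, \tag{3}
$$

where $0^0=1$. Then $T^\star\gtrsim N\beta W/r^3$.

**Theorem 2 (Lower bound).** Let $m,N\ge\Lambda$.

1. If $Q\ge1$, then $T^\star\ge\mathcal R(\Lambda Q)/\Lambda$.
2. If $Q\le e^{-\sqrt{\ln m}}/6000$, then $T^\star\ge e^{-4\sqrt{\ln m}}\,\mathcal R(Q)/\Lambda$.

Both bounds hold even when all probabilities lie in $[\delta,8\delta]$.

**Corollary 1 (Phase diagram).** Fix $a'\ge a>0$ and $c\ne0$. Let $\delta=m^{-a}$, $N=m^{a'}$, $Q=m^c$, $\sigma=0$ and $s=2$. As $m\to\infty$,

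$$
T^\star=N\,m^{\max\{0,\,a-\alpha(c)\}+o(1)},\qquad
\alpha(c)=\begin{cases}\displaystyle\min_{k\ge1}\frac{k+1+k(k-1)c}{3k+1},&c>0,\\[2mm]0,&c<0.\end{cases}
$$

For $c>0$, the factor $m^{o(1)}$ is polylogarithmic. The function $\alpha$ has a breakpoint at $c=2/(k(3k+5))$ for every $k\ge1$, and it jumps from $0$ to $1/3$ at $c=0$.

Three consequences hold up to logarithms.

- The noise term $Nv/\delta$ has linear speedup in $s\delta m$ at every speed of drift.
- Drift costs nothing once $P\ge m^{1/4}/\delta$.
- If $m\ge\delta^{-3}$, drift costs nothing already for $P\ge\Lambda/\delta$.

## 7 Conclusion

The cost of non-stationary availability is governed by how often a client returns before its probability changes. When it returns at least polylogarithmically often, recapture-corrected echoing gives a polynomial speedup in the population size, and the resulting exponents are optimal. The shape of the transition near $P=1/\delta$ remains open, as does the analogous law for availability that is correlated across rounds.

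## References

1. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. NeurIPS 2024.
2. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763.
3. S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. arXiv:2306.03401.
4. X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS 2021.
5. R. You, S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275.
6. M. Crawshaw, M. Liu. Federated learning under periodic client participation and heterogeneous data. NeurIPS 2024.
7. Z. Sun et al. Debiasing federated learning with correlated client participation. arXiv:2410.01209.
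8. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.
9. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.
10. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML 2021.
11. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
12. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
13. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
14. A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
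15. K. Burnham, W. Overton. Estimation of the size of a closed population when capture probabilities vary among animals. Biometrika, 1978.
16. J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.
17. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.
18. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.

# Appendices

## A Limitations

1. The bounds leave a gap for $e^{-\sqrt{\ln m}}\lesssim Q\le\Lambda$.
2. Availability is independent, as in [1]. FedREC must know $\delta$, and it uses at least two queries per upload.
3. The lower bound allows large gradient dissimilarity. Nearly homogeneous problems can be easier.
4. The logarithmic factors are large and have not been optimized. We report no experiments.

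## B Accuracy of a Probe (Proposition 1)

**Proof of Lemma 1.** Given the earlier epochs and the pilot, all later presence indicators of the epoch are independent. Simulate each probe in three steps. First reveal its query rounds. Then reveal the entire current bundle of each client that was present in one of them. Finally reveal the gradient samples.

This determines every upload, since the other clients upload nothing. At each step, the set of variables to be revealed depends only on variables revealed earlier. The unrevealed variables therefore keep their product law. At the start of a probe, the revealed variables generate $\mathcal H$, and no current bundle has been revealed. ∎

**Proof of Lemma 2.** Drop the index $a$. The echo $E$ is independent of all the $Y(h)$. It is dominated by a geometric variable with parameter $\delta/2$, so $\mathbb EE\le2/\delta$ and $\mathbb EE^2\le8/\delta^2$. Since $\delta h\le1$,

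$$
\mathbb EY(h)\le2\delta,\qquad \mathbb EY(h)^2\le\frac{2\delta}h+4\delta^2\le\frac{6\delta}h .
$$

Using $\delta H>1/2$, we get $\mathbb E(Y(h)E)^2\le96H/h$. The first three claims follow.

Put $\vartheta=HB/P$. Thinning multiplies a trajectory by a constant. Hence two presence probabilities within $g$ consecutive ticks differ by at most $2\delta\vartheta g/H$. For $h<H$ this gives

$$
|\mathbb ED(h)|\le\frac{4\delta\vartheta h}H\cdot\frac2\delta\le\frac{\mu h}H .
$$

For $h=H$, let $y=\mathbb EY(H)$. Let $q_g$ be the presence probability in the $g$th round inspected by $E$, and let $S_g=\prod_{g'<g}(1-q_{g'})$. Then $\mathbb EE=\sum_{g\le G}S_g$ and $\sum_{g\le G}q_gS_g=1-S_{G+1}$. Therefore

$$
\mathbb ED(H)=S_{G+1}+\sum_{g\le G}(q_g-y)S_g .
$$

We have $|q_g-y|\le2\delta\vartheta(1+g/H)$ and $S_g\le(1-\delta/2)^{g-1}$. Thus

$$
|\mathbb ED(H)|\le e^{-\delta G/2}+2\delta\vartheta\Big(\frac2\delta+\frac4{\delta^2H}\Big)\le\mu . \qquad\blacksquare
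$$

**Proof of Proposition 1.** Fix a client and put $Z_a=Y_a(n)E_a$. Since $1-Z_a=\sum_hD_a(h)$, telescoping gives

$$
1=\sum_{k=0}^{K-1}\ \sum_{\mathbf h=(h_1,\dots,h_k)}Z_{k+1}\prod_{a\le k}D_a(h_a)+\prod_{a\le K}(1-Z_a). \tag{4}
$$

The client's total weight in segment $k+1$ is $\Omega_k=nY_{k+1}(n)w_k$. Its overall weight $\Omega=\sum_k\Omega_k$ is the part of the double sum in (4) that (2) retains. Different segments use different lanes and query rounds, so the factors in each product are independent by Lemma 1. There are at most $J^k$ tuples of length $k$.

*Bias.* The term with $k=0$ is retained because $u\ge\psi$. By Lemma 2, an omitted term has absolute mean at most

$$
4\mu^kV(\mathbf h)/u\le4(2J)^{-k}\psi/u .
$$

Since $\bar Q\ge1$, we have $\mu\le1/8$. The last product in (4) thus has absolute mean at most $(2\mu)^K\le m^{-1/2}\le\psi$. Summing these bounds gives

$$
|1-\mathbb E\Omega|\le5\psi/u . \tag{5}
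$$

*Second moment.* A retained term has norm at most $10\cdot20^kV^{-1/2}$, where $V=V(\mathbf h)\ge\psi\bar Q^k(40J)^{2k}$. With $\Sigma=\sum_k\|\Omega_k\|_2$, we obtain

$$
\Sigma\le10\sum_{k\ge0}(20J)^k(40J)^{-k}\psi^{-1/2}\le20\,\psi^{-1/2}. \tag{6}
$$

We also need a bound that improves with $u$. For $k\ge1$, the inequality $\psi\ge\Psi(\bar Q)$ rearranges to

$$
m^{-1/2}\big(\psi\bar Q^k\big)^{-\frac{k-1}{2(k+1)}}\le\psi .
$$

Every $h_a$ is at least $n$, so $u\le V^{1/(k+1)}$. A retained tuple therefore satisfies

$$
\frac u{\sqrt{mV}}\le m^{-1/2}V^{-\frac{k-1}{2(k+1)}}\le\psi(40J)^{-\frac{k(k-1)}{k+1}}\le\psi(40J)^{2-k}.
$$

The final bound also holds for $k=0$, since $\sqrt{u/m}\le\psi$. Summing over tuples and orders gives

$$
\Sigma/\sqrt m\le20(40J)^2\,\psi/u . \tag{7}
$$

*Combining the bounds.* Let $d_i=\nabla F_i(x)-\nabla F_i(x')$, so that $\|d_i\|\le L\|x-x'\|$. Without gradient noise, the probe returns $\frac1m\sum_i\Omega^{(i)}d_i$. The clients' weights are independent. By (5) and (7), this sum has error $O(J^2(\psi/u)L\|x-x'\|)$.

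Given all presence indicators, the noises of the uploads are independent and centered. Each has variance at most $6\sigma^2/s$ before weighting. Since $nY_{k+1}(n)$ is an integer, the squared weights in segment $k+1$ sum to at most $\Omega_k^2$. By (6), the total noise has second moment at most $6\sigma^2\cdot400/(sm\psi)=2400\,\epsilon^2v/\psi$. ∎

## C Upper Bound (Theorem 1)

Suppose first that $Q\ge\Lambda$ and $\psi\le1$. We have $J=O(\ell)$ and $B=O(\ell^3)$. For large $C_1$ and $C$, it follows that $\bar Q\ge\min\{Q/\Lambda,m\}\ge1$. In particular, $\Psi(\bar Q)\le\Psi(Q/\Lambda)$.

**Number of rounds.** In an epoch, the probes with a given value of $\pi(j)$ have total length at most $H$. All probes together thus contain at most $KJH$ query rounds. An epoch lasts at most $G+B(H+G+KJH)=O(\ell^5/\delta)$ rounds. There are $\lceil S\psi\rceil=O(\ell^3N\psi+1)$ epochs, and $\psi\lesssim\delta+\Psi(Q/\Lambda)+\ell^2v$. The total is at most $\Lambda\mathcal R(Q/\Lambda)$.

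**Regularity.** Since $P\ge\Lambda/\delta$, each $p_i^t$ varies by a factor at most $\sqrt2$ within an epoch. By a Chernoff bound, $\hat p_i$ is within a factor $\sqrt2$ of its mean, except with probability $2e^{-c_0C_1\ell}$ for an absolute $c_0>0$. In that case, the client appears in the pilot and its presence probabilities lie in $[\delta/2,2\delta]$.

Its expected number of presences in the probes' query rounds is then at most $2KJ$. By another Chernoff bound, it exhausts its bundles with probability at most $2^{-b}$. Let $\mathcal G$ be the event that none of these failures occurs. A union bound over clients and epochs gives $\mathbb P(\mathcal G)\ge7/8$ for large $C_1$.

**Descent.** Each $g_j$ is the pilot estimate plus at most $J$ probes. After a successful pilot, $g_0$ has root-mean-square error at most $\epsilon\sqrt v$. The probe at step $j$ has $u=\pi(j)\psi$ and $\|x-x'\|\le\pi(j)\eta$. Apply Proposition 1 to each probe on the event that it is regular, which contains $\mathcal G$. For large $C_1$,

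$$
\mathbb E\big[\mathbb 1_{\mathcal G}\|g_j-\nabla F(x_j)\|\big]\le\epsilon\sqrt v+O\big(J^3L\eta+J\epsilon\sqrt{v/\psi}\big)\le\frac\epsilon{32}. \tag{8}
$$

On every sample path, smoothness gives

$$
F(x_{j+1})\le F(x_j)-\eta\|\nabla F(x_j)\|+2\eta\|g_j-\nabla F(x_j)\|+L\eta^2/2 .
$$

Summing over the $S$ steps yields

$$
\mathbb E\big[\mathbb 1_{\mathcal G}\|\nabla F(\hat x)\|\big]\le\frac\Delta{\eta S}+\frac\epsilon{16}+\frac{L\eta}2\le\frac\epsilon8 .
$$

By Markov's inequality, the failure probability is at most $1/8+1/8$.

**The fallback.** By Chernoff and union bounds, all clients deliver all their uploads at every step with probability at least $7/8$. The conclusion of (8) holds with this event in place of $\mathcal G$, so the same descent argument applies. The cost is $O(\ell^3N(v+\ell)/\delta)$ rounds. If $Q<\Lambda$ or $\psi>1$, then $\delta+\Psi(Q/\Lambda)+\ell^2v\gtrsim1$, and this cost is within the claimed bound.

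**Unknown $P$.** Try the guesses $Q'=\Lambda m,\Lambda m/2,\dots$, ending with the first one below $\Lambda$. For each guess, run FedREC twice at accuracy $\epsilon/3$. The length of a run does not depend on whether its guess is correct.

Test each output with the fallback estimator, using $\ell$ times as many uploads and rounds. Stop when the estimated gradient norm is at most $2\epsilon/3$. There are $O(\ell)$ tests. By Chebyshev's inequality, for large $C_1$, all of them have error at most $\epsilon/3$ with probability at least $7/8$.

The first guess with $Q'\le Q$ or $Q'<\Lambda$ produces an $(\epsilon/3)$-stationary point with probability at least $15/16$. Since $\mathcal R$ is non-increasing, the earlier guesses and the tests add only a polylogarithmic factor. ∎

## D Lower Bound (Theorem 2)

### D.1 A start-up cost

Take $d=1$ and $p_i^t=\delta$. Let $F_i(x)=Lx^2/2$ for all $i$, and add $\pm2m\epsilon x$ to $F_1$ with a uniformly random sign. The initial gap is $2\epsilon^2/L\le\Delta$. No point is $\epsilon$-stationary for both signs, and only client 1 can reveal the sign. The success probability after $T$ rounds is at most $(1+\delta T)/2$. Hence

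$$
T^\star\ge1/(2\delta). \tag{9}
$$

### D.2 A chain with hidden signs

Fix $\beta\in(0,1]$. Split the clients into $r$ groups of size at least $m/(2r)$, and let $c(i)$ be the group of client $i$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$
\phi(y)=\int_0^y\big(1-\chi(|t|-2)\big)\,dt,\qquad \varrho(y)=\int_0^{|y|}\chi(t-1)\,dt .
$$

The function $\phi$ is odd and non-decreasing, with $|\phi|\le3$ and $\phi'=1$ on $[-2,2]$. The function $\varrho$ is even, with $\varrho'\le0$ on $(-\infty,1]$ and $\varrho'=-1$ on $(-\infty,-2]$.

The chain has $M$ stages. Stage $j$ has an independent uniform secret $\theta_j\in\{\pm1\}^r$, and client $i$ holds a sign $\xi_{ij}$. For $x\in\mathbb R^{M\times r}$, define the gates $\Gamma_0=1$ and $\Gamma_j(x)=\prod_c\chi(\theta_{jc}x_{jc})$. Set

$$
f_i(x)=-\sum_{j=1}^M\Gamma_{j-1}(x)\big(\xi_{ij}\phi(x_{j,c(i)})+6\beta\big)+\frac\beta r\sum_{j,c}\varrho(x_{jc}). \tag{10}
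$$

Each gate has gradient $O(\sqrt r)$ and Hessian $O(r)$ in norm. Each summand involves only two adjacent blocks. Hence every $f_i$ is $C_0r$-smooth for an absolute constant $C_0$.

Call the signs *balanced* if, for all $j$ and $c$, the average of $\theta_{jc}\xi_{ij}$ over group $c$ lies in $[\beta/2,2\beta]$. In that case, the client average of each bracket in (10) lies in $[0,12\beta]$. So $f=\frac1m\sum_if_i$ has initial gap at most $12\beta M$.

Suppose that the signs are balanced and $\Gamma_M(x)=0$. Take the first $j$ for which some $y=\theta_{jc}x_{jc}$ is less than $1$. Then $\Gamma_{j-1}(x)=1$, and the term containing $\Gamma_j$ is non-increasing in $y$. Consequently,

$$
\frac{\partial f}{\partial y}\le-\frac\beta{4r}\phi'(y)+\frac\beta r\varrho'(y)\le-\frac\beta{4r}.
$$

Now set

$$
\lambda=\frac{8r\epsilon}\beta,\qquad F_i(x)=\frac{C_0r\lambda^2}Lf_i\Big(\frac{Lx}{C_0r\lambda}\Big),\qquad M=\Big\lfloor\frac{\beta N}{768C_0r^3}\Big\rfloor .
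$$

We identify each point with its rescaled version. A balanced instance satisfies Assumption 2, and its gradient norm is at least $2\epsilon$ wherever $\Gamma_M=0$.

Divide time into periods $I_1,I_2,\dots$ of $W$ rounds. In the *ideal run*, a query in $I_j$ is answered as though $\Gamma_j,\Gamma_{j+1},\dots$ were identically zero. Index queries by round, client and position, and treat unused queries as $0$. Treat the output after $(M-1)W$ rounds as a query at the start of $I_M$.

**Lemma 3.** Suppose that $M\ge2$, that $W\le(1+v)/\delta$, and that the signs are balanced with probability at least $1/2$. Suppose also that, in the ideal run, for every $j$, each query made up to the end of $I_j$ has $\Gamma_j>0$ with probability at most $(3/4)^r$. Then $T^\star\gtrsim N\beta W/r^3$.

*Proof.* Let $T=(M-1)W$. A gate is smooth and non-negative, so its gradient vanishes wherever it does. The real and ideal runs therefore agree until a query made by the end of some $I_j$ has $\Gamma_j>0$. For large $C_2$, this happens with probability at most $M(smT+1)(3/4)^r\le1/4$.

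Success on a balanced instance requires $\Gamma_M>0$ at the output. An algorithm that succeeds with probability $3/4$ on every valid instance would achieve this with probability at least $3/8$. Hence $T^\star>T$. ∎

### D.3 Proof of Proposition 2

By (3), $3000\delta W\le1$. If $M<2$, then $N\beta W/r^3\lesssim1/\delta$, and (9) suffices. Assume therefore that $M\ge2$. The oracle returns exact gradients.

**The trajectories.** Let $\gamma=\min\{1,W/P\}$ and $b_j(t)=(1-\operatorname{dist}(t,I_j)/W)_+$. Draw independent $z_{ij}\sim\mathrm{Bin}(k,1/2)$, independently of the secrets. Put $\zeta_{ij}=z_{ij}/k$, or $\zeta_{ij}=0$ if $k=0$. Set

$$
p_i^t=\delta\prod_j\big(1+\gamma\zeta_{ij}b_j(t)\big).
$$

At most three of the $b_j(t)$ are non-zero, so $p_i^t\in[\delta,8\delta]$. Between consecutive rounds, at most one $b_j$ rises and at most one falls, each by $1/W$. Thus $\ln p_i^t$ changes by at most $\gamma/W\le1/P$. Every realization satisfies Assumption 1.

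**The signs.** Define $A(z)=\kappa(-1)^z/(1+\gamma\zeta)$, with $\kappa$ chosen so that $\mathbb EA(z)=\beta$. For $k\ge1$, the partial fraction identity for an alternating binomial sum gives

$$
\mathbb E\frac{(-1)^z}{1+\gamma\zeta}=\frac{2^{-k}\,k!\,(\gamma/k)^k}{\prod_{l=1}^k(1+\gamma l/k)}\ge\Big(\frac\gamma{11}\Big)^k .
$$

For $k=0$, the expectation is $1$. In both cases, $0<\kappa\le1$ and $\kappa\gamma^k\le11^k\beta$.

Given the $z_{ij}$ and the secrets, draw the signs independently with

$$
\mathbb P(\xi_{ij}=\theta_{j,c(i)})=\frac{1+A(z_{ij})}2 .
$$

By Hoeffding's inequality and (3), they fail to be balanced with probability at most $2Mr\,e^{-m\beta^2/(16r)}\le2Mre^{-r}\le1/2$.

**What the ideal run sees.** Fix $j$. Condition on the algorithm's coins and on $\theta_{j'},z_{ij'},\xi_{ij'}$ for all $i$ and all $j'\ne j$. Up to the end of $I_j$, the ideal run is a function of one observation per client. This observation is the client's full attendance sequence $X$, together with $\xi_{ij}$ if the client is active in $I_j$. Given $\theta_j$, the observations are independent.

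Fix a client. Let $\mathsf P_z$ be the law of $X$ given $z_{ij}=z$, and put

$$
\mathsf M(X)=\mathbb E_z\mathsf P_z(X),\qquad \mathsf N(X)=\mathbb E_z[A(z)\mathsf P_z(X)].
$$

Let $\theta$ be the secret bit of its group. If $X$ is active in $I_j$, the observation $(X,\xi)$ has probability $(\mathsf M(X)+\theta\xi\mathsf N(X))/2$. Otherwise its probability does not depend on $\theta$. The chi-square divergence from the average of the two laws is therefore

$$
\mathcal D=\sum_{X\text{ active in }I_j}\frac{\mathsf N(X)^2}{\mathsf M(X)}
\le2^k\sum_{t_0\in I_j}\mathbb E_{\mathsf P_0}\Big[X_{t_0}\Big(\frac{\mathsf N(X)}{\mathsf P_0(X)}\Big)^2\Big], \tag{11}
$$

where we used $\mathsf M\ge2^{-k}\mathsf P_0$.

**Moment matching.** Let $\bar p_t$ be the attendance probabilities under $\mathsf P_0$, and put $U_t=b_j(t)(X_t-\bar p_t)/(1-\bar p_t)$. Then

$$
\mathsf P_z/\mathsf P_0=\prod_t(1+\gamma\zeta U_t).
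$$

Under $\mathsf P_0$, the $U_t$ are independent and centered. The support of $b_j$ has at most $3W$ rounds, and $\bar p_t\le4\delta$ on it. Hence both $\sum_t\mathbb EU_t^2$ and $\sum_{t\in I_j}\bar p_t$ are at most $\tau=24\delta W\le1$.

If $t_0\in I_j$ and $X_{t_0}=1$, then $U_{t_0}=1$. The corresponding factor cancels the denominator of $A(z)$. On this event,

$$
\frac{\mathsf N}{\mathsf P_0}=\kappa\sum_{l\ge0}\gamma^l\,\mathbb E\big[(-1)^z\zeta^l\big]\,e_l ,
$$

where $e_l$ is the $l$th elementary symmetric polynomial in $(U_t)_{t\ne t_0}$.

The expectation $\mathbb E[(-1)^z\zeta^l]$ is a multiple of a $k$th finite difference, so it vanishes for $l<k$. Its absolute value is always at most $1$. The $e_l$ are orthogonal and independent of $X_{t_0}$, and $\mathbb Ee_l^2\le\tau^l/l!$. Substituting into (11) gives

$$
\mathcal D\le2^k\kappa^2\tau\sum_{l\ge k}\frac{(\gamma^2\tau)^l}{l!}
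\le6\cdot121^k\beta^2\tau^{k+1}
\le\frac{\beta^2(3000\,\delta W)^{k+1}}5\le\frac1{5m}.
$$

The second inequality uses $2^ke/k!\le6$ and $\kappa\gamma^k\le11^k\beta$.

For a whole group, the chi-square divergence from the product of the averaged laws is at most $e^{1/5}-1<1/4$. The group's two laws are thus within total variation distance $1/2$. Its bit can be guessed with probability at most $3/4$.

The groups and their bits are independent, so $\theta_j$ can be guessed with probability at most $(3/4)^r$. A query with $\Gamma_j>0$ has $\operatorname{sign}(x_j)=\theta_j$, and is such a guess. Lemma 3 completes the proof. ∎

### D.4 Proof of Theorem 2

We bound $T^\star$ by each term of $\mathcal R$ separately. The term $1/\delta$ is (9).

**The term $N$.** Take $\beta=1$, $\xi_{ij}=\theta_{j,c(i)}$, $p_i^t=\delta$ and $W=1$. Clients do not communicate while they query. In the ideal run, a query by client $i$ up to the end of $I_j$ therefore depends on $\theta_j$ only through $\theta_{j,c(i)}$. It has $\Gamma_j>0$ with probability at most $2^{1-r}$. Since $N\ge\Lambda$, we have $M\ge2$, and Lemma 3 gives

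$$
T^\star\gtrsim N/r^3 . \tag{12}
$$

**The term $N\Psi/\delta$.** In each case below we choose $k$, $\beta\le1$ and $\bar u$, and set $W=\lfloor\bar u/\delta\rfloor$. If $W\ge1$, then $\bar u/2\le\delta W\le\bar u$, and we verify (3). If $W=0$, we use (12). Either way,

$$
T^\star\gtrsim\frac{N\,\bar u\beta}{\delta r^3}.
$$

First take $k=0$, $\beta=4r/\sqrt m$ and $\bar u=1/(48000r^2)$. Condition (3) holds for every $P$, and $\bar u\beta\gtrsim m^{-1/2}/r$.

Next let $Q\ge1$, $Q'=\Lambda Q$ and $k\ge2$. Put $y=(Q'^{\,2k}/m)^{1/(3k+1)}$. The $k$th term of $\Psi(Q')$ equals

$$
y\,(y/Q')^k=m^{-1/2}y^{-(k-1)/2}.
$$

If $y\ge1$, the previous case covers this term. Otherwise take

$$
\beta=4r(y/Q')^k,\qquad \bar u=\frac y{48000r^2}.
$$

Then $m\beta^2=16r^2y^{-(k+1)}$, which gives the second condition in (3). The first condition holds once $\Lambda$ exceeds a large multiple of $r^3$. The product $\bar u\beta$ is the $k$th term of $\Psi(Q')$ divided by $12000r$. The constants do not depend on $k$, so $T^\star\gtrsim N\Psi(\Lambda Q)/(\delta r^4)$.

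For part 2 of the theorem, take

$$
k=\lceil\sqrt{\ln m}\rceil,\qquad \beta=11^{-k},\qquad \bar u=e^{-\sqrt{\ln m}}/3000 .
$$

If $W\ge1$, then $\delta W\ge\bar u/2\ge Q$, so $W\ge P$. Moreover, $m(3000\bar u)^{k+1}\le1$, and $m\beta^2\ge16r^2$ because $m\ge\Lambda$. Thus (3) holds, and $\bar u\beta\gtrsim e^{-4\sqrt{\ln m}}$.

**The term $Nv/\delta$.** Again take $\beta=1$, $\xi_{ij}=\theta_{j,c(i)}$ and $p_i^t=\delta$. We use the Bernoulli masking of [12]. At a query $x$, let $j^*$ be the largest $j\le M$ with $\Gamma_{j-1}(x)>0$. The oracle returns the gradient with $\xi_{ij^*}$ replaced by $\xi_{ij^*}\omega/q$, where $\omega$ is a fresh $\mathrm{Bernoulli}(q)$ variable.

This oracle is unbiased. Its variance is at most $C_3r^3\epsilon^2/q$ for an absolute constant $C_3\ge1$. Set

$$
q=\frac{C_3r^3\epsilon^2}{\sigma^2},\qquad W=\Big\lfloor\frac1{2sm\delta q}\Big\rfloor=\Big\lfloor\frac v{2C_3r^3\delta}\Big\rfloor .
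$$

If $q>1$, then $v\lesssim r^3/m$, and the $m^{-1/2}$ term already covers the claim. If $W=0$, then (12) covers it.

Otherwise, up to the end of $I_j$, the ideal run depends on $\theta_{jc}$ only if an active member of group $c$ draws $\omega=1$ during $I_j$. Assign these coins in advance to all $s$ query slots of each client and round. The event that an active slot of group $c$ has $\omega=1$ in $I_j$ has probability at most $sm\delta Wq\le1/2$. These events are independent across groups and independent of $\theta_j$. Hence any guess of $\theta_j$ succeeds with probability at most $(3/4)^r$. Lemma 3 gives $T^\star\gtrsim Nv/(\delta r^6)$.

The largest of the four bounds is at least a quarter of their sum. This proves both parts of the theorem. ∎

## E Phase Diagram (Corollary 1)

Here $\Lambda$ is polylogarithmic in $m$, $v=0$, and $1/\delta\le N$. For $c<0$, Theorem 1 and part 2 of Theorem 2 give $T^\star=Nm^{a+o(1)}$.

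Let $c>0$. The $k$th term of $\Psi(Q)$ exceeds $m^{-1/2}$ only if $Q^{2k}<m$. For large $m$, only $k\le\max\{1,1/c\}$ therefore matters at $Q/\Lambda$, $Q$ and $\Lambda Q$. So $\Psi(Q/\Lambda)$ and $\Psi(\Lambda Q)$ are both within a polylogarithmic factor of $\Psi(Q)=m^{-\alpha(c)}$. Theorem 1 and part 1 of Theorem 2 give the stated rate.

The $k$th and $(k+1)$th lines in the definition of $\alpha$ cross at $c=2/(k(3k+5))$. These crossing points decrease in $k$ while the slopes increase, so each line attains the minimum on an interval. Finally, as $c\downarrow0$, the minimum tends to $\inf_k(k+1)/(3k+1)=1/3$. ∎
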